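# AN EXACT CONDITION ON VANISHING INERTIAL SAFEGUARDS FOR THE PARALLEL INERTIAL PROXIMAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel inertial proximal algorithm of Anh, Gibali and Truong for strongly monotone, Lipschitz variational inequalities over the common fixed points of finitely many demicontractive mappings that are demiclosed at zero. Its inertial step has coefficient at most $\mu_k$ and length at most $\tau_k$. They proved strong convergence for $\tau_k\le\zeta_k^2$, where $\zeta_k$ is the descent parameter, and related methods allow $\tau_k=o(\zeta_k)$. Assuming $\tau_k\to0$ and $\inf_k\mu_k>0$, we give a condition on these three sequences that is necessary and sufficient for strong convergence on the whole problem class. For $\zeta_k=(k+1)^{-a}$, $0<a\le1$, and $\tau_k=(k+1)^{-b}$, it reduces to $b>a/2$ if $\mu_k\le1$, which includes Nesterov-type coefficients, and to $b>a$ if $\mu_k$ is a constant larger than one.

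2020 *Mathematics Subject Classification.* 47J20, 47J25, 47H09, 65K15.

*Key words and phrases.* Variational inequality, demicontractive mapping, inertial extrapolation, hybrid steepest descent, strong convergence.

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space whose inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, $Fix(S)$ is the fixed point set of a mapping $S$, and $t^+:=\max\{t,0\}$. The following problem goes back to Yamada [15].

**Problem 1.** Given $F:\mathbb H\to\mathbb H$ and $S_i:\mathbb H\to\mathbb H$, $i\in I:=\{1,\dots,n\}$, find $x^*\in\Omega:=\bigcap_{i\in I}Fix(S_i)$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in\Omega.$$

Two instances are typical.

1. *Best approximation.* For $F(x)=x-e$, the solution is the point of $\Omega$ nearest to $e$.
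2. *Selection of a minimizer.* If $S_1$ is the forward-backward operator of a convex problem, such as the Lasso model of image recovery, then $F$ singles out one of its minimizers.

For strongly monotone and Lipschitz $F$, the standard tool is the hybrid steepest descent method [15]. Maingé [9] treated demicontractive mappings, and Gibali, Reich and Zalas [6] studied, among other controls, the choice of the most violated constraint. Anh, Gibali and Truong [2] combined such a choice with the extrapolation
$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad 0\le\alpha_k\le\mu_k,\qquad\alpha_k\|x^k-x^{k-1}\|\le\tau_k.\tag{1.1}$$
Their *Parallel Inertial Proximal Algorithm* (PIPA) takes descent steps of order $\zeta_k$, and [2, Theorem 3.4] asserts strong convergence when $\tau_k\le\zeta_k^2$.

For related viscosity and steepest descent schemes, the usual requirement is $\tau_k=o(\zeta_k)$; see [7, 12, 13]. It lets one treat the extrapolation as an error term. Summable errors are also harmless, by a lemma of Xu [14].

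Larger inertial steps have been analyzed under other restrictions. Alvarez and Attouch [1] proved weak convergence of the inertial proximal method when $\sup_k\alpha_k<1$ and $\sum_k\alpha_k\|x^k-x^{k-1}\|^2<\infty$. Maingé [10] combined coefficients bounded away from one with regularization to obtain strong convergence. The safeguard $\tau_k$ can be omitted in fixed point iterations whose inertia is small relative to the relaxation [5, 11], and in certain methods that exploit a convex objective [4, 8].

This paper makes two contributions. *First*, for $\tau_k\to0$ and $\inf_k\mu_k>0$, we characterize the sequences $(\zeta_k,\tau_k,\mu_k)$ for which PIPA converges strongly on every problem of the class considered in [2] (Theorem 3.5). The algorithm and the hypotheses on $F$ and $S_i$ are unchanged, and the sequences need not be monotone or regular.

*Second*, we make the criterion explicit in the main cases (Corollaries 3.6 and 3.7). If $\limsup_k\mu_k<1$, it says that $\tau_k^2$ is negligible against $\zeta_k$ in an averaged sense. If the increments of $\zeta_k^{-1/2}$ are bounded above, it holds whenever
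$$\tau_k^2+(1-1/\mu_k)^+\tau_k=o(\zeta_k).\tag{1.2}$$
For $\zeta_k=1/(k+1)$, $\tau_k=(k+1)^{-b}$ and $0<\inf_k\mu_k\le\sup_k\mu_k\le1$, the comparison is as follows.

| Condition | Admissible exponents |
|---|---|
| $\tau_k\le\zeta_k^2$, as in [2] | $b\ge2$ |
| $\tau_k=o(\zeta_k)$, or $\sum_k\tau_k<\infty$ | $b>1$ |
| Theorem 3.5 | exactly $b>1/2$ |

To our knowledge, neither the characterization nor the square-root range for coefficients reaching one has appeared before. Necessity refers to the whole problem class. On a particular problem, PIPA may converge although the criterion fails.

Section 2 collects the tools. Section 3 contains the theorem and its explicit forms. Section 4 gives two examples at $\mu_k=1$ and an application to the image recovery model.

## 2. Preliminaries

**Definition 2.1.** A mapping $T:\mathbb H\to\mathbb H$ is

(1) *$\beta$-strongly monotone*, $\beta>0$, if $\langle T(x)-T(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

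(2) *$L$-Lipschitz continuous* if $\|T(x)-T(y)\|\le L\|x-y\|$ for all $x,y$;

(3) *$\beta$-demicontractive*, $\beta\in[0,1)$, if $\|T(x)-z\|^2\le\|x-z\|^2+\beta\|x-T(x)\|^2$ for all $x\in\mathbb H$ and $z\in Fix(T)$, or equivalently
$$2\langle x-T(x),x-z\rangle\ge(1-\beta)\|x-T(x)\|^2;\tag{2.1}$$

(4) *demiclosed at zero* if $y^k\rightharpoonup y$ and $y^k-T(y^k)\to0$ imply $y\in Fix(T)$.

**Lemma 2.2** (cf. [9, Remark 4.2])**.** *Let $T$ be $\beta$-demicontractive. Then $Fix(T)$ is closed and convex. If $\gamma,\rho>0$, $(1+\rho)\gamma\le1-\beta$ and $u=(1-\gamma)x+\gamma T(x)$, then*
$$\|u-z\|^2\le\|x-z\|^2-\rho\|x-u\|^2,\quad\forall z\in Fix(T).$$

*Proof.* A point $z$ is fixed exactly when it satisfies (2.1) for all $x$, and each of these conditions is affine in $z$. The inequality follows by expanding $\|u-z\|^2$ and using (2.1). $\square$

**Lemma 2.3** (see [15])**.** *A variational inequality with a strongly monotone, Lipschitz continuous mapping has exactly one solution on each nonempty closed convex set.*

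We also use the identity underlying the analysis in [1]:
$$\|x+\alpha(x-y)\|^2=\|x\|^2+\alpha(\|x\|^2-\|y\|^2)+\alpha(1+\alpha)\|x-y\|^2.\tag{2.2}$$

## 3. Main result

With $\beta_i$ as in Condition 3.3 below, the parameters satisfy
$$\begin{cases}\{\lambda_k\}\subset[\bar a,\hat a]\subset(0,\infty),\\ \zeta_k\in(0,1),\quad\zeta_k\to0,\quad\sum_{k=1}^\infty\zeta_k=\infty,\\ \tau_k\ge0,\quad\tau_k\to0,\quad\mu_k\ge\underline\mu>0,\\ \gamma_{k,i}\in[\bar b,\hat b]\subset(0,1-\max_{i\in I}\beta_i).\end{cases}\tag{3.1}$$

**Algorithm 3.1** (PIPA [2])**.** *Take $x^0,x^1\in\mathbb H$ and repeat the following for $k\ge1$.*

Step 1. *Put $d^k=x^k-x^{k-1}$ and $w^k=x^k+\alpha_kd^k$, where $\alpha_k=\min\{\mu_k,\tau_k/\|d^k\|\}$ if $d^k\ne0$, and $\alpha_k=\mu_k$ otherwise.*

Step 2. *Among the points $(1-\gamma_{k,i})w^k+\gamma_{k,i}S_i(w^k)$, $i\in I$, let $t^k$ be one farthest from $w^k$.*

Step 3. *Put $x^{k+1}=t^k-\lambda_k\zeta_kF(t^k)$.*

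The hypotheses on the problem are those of [2].

**Condition 3.2.** $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous.

**Condition 3.3.** Each $S_i$ is $\beta_i$-demicontractive and demiclosed at zero, and $\Omega\ne\emptyset$.

The new condition involves only real sequences. A *profile* on an integer interval $[m,N]$ is a vector $p=(p_m,\dots,p_N)$ with $0\le p_k\le\tau_k$. Given $\varepsilon>0$, call $k\in(m,N]$ a *jump* of $p$ if
$$p_k>\mu_k(p_{k-1}-\varepsilon\zeta_{k-1})^++\tau_k^2.\tag{3.2}$$
Put $\xi_k=p_k/\tau_k$ at jumps, where necessarily $\tau_k>0$, and $\xi_k=0$ elsewhere. The *gain* of $p$ is
$$G_\varepsilon(p)=\sum_{k=m}^N\left(p_k-\varepsilon\zeta_k-\varepsilon\xi_k^2\right).$$
It is nonincreasing in $\varepsilon$. Let $\Gamma_m(\varepsilon)\in[0,\infty]$ be the supremum of $G_\varepsilon(p)^+$ over all profiles on intervals contained in $[m,\infty)$.

**Condition 3.4.** $\lim_{m\to\infty}\Gamma_m(\varepsilon)=0$ for every $\varepsilon>0$.

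Informally, $p_k$ is the speed at which inertia carries the iterate away from the solution. The right side of (3.2) is the speed available from the previous step. A higher speed requires a correction by some $S_i$, which costs an amount of distance of order $\xi_k^2$.

**Theorem 3.5.** *Let the parameters satisfy (3.1).*

(i) *Under Conditions 3.2–3.4, every sequence generated by Algorithm 3.1 converges strongly to the unique solution $x^*$ of Problem 1. This remains true for any choice of $\alpha_k$ obeying (1.1).*

(ii) *Suppose that Condition 3.4 fails, and let $\gamma\in(0,1)$. Then there is an instance of Problem 1 satisfying Conditions 3.2 and 3.3, with $\mathbb H=\ell^2$, $n=1$, $F$ affine, $S_1$ continuous and $\beta_1<1-\gamma$, on which Algorithm 3.1 with $\gamma_{k,1}=\gamma$ does not converge strongly for some starting points.*

*Proof of (i).* The solution $x^*$ exists and is unique by Lemmas 2.2 and 2.3. Write
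$$s_k=\lambda_k\zeta_k,\qquad g^k=w^k-t^k,\qquad\varphi_k=\|x^k-x^*\|^2.$$
Fix $\rho\in(0,1]$ with $(1+\rho)\hat b\le1-\max_i\beta_i$. We consider only indices so large that $\tau_k\le1$ and $4\beta s_k\le\rho$. Lemma 2.2 gives
$$\|t^k-x^*\|^2\le\|w^k-x^*\|^2-\rho\|g^k\|^2.$$

Put $M=2L+\|F(x^*)\|$. If $R\ge1$ and $\|x^k-x^*\|\le R$, then $\|t^k-x^*\|\le2R$ and $\|F(t^k)\|\le MR$. Hence
$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\tau_k+MRs_k,\tag{3.3}$$
$$\varphi_{k+1}\le\|w^k-x^*\|^2-\Phi_k+M^2R^2s_k^2,\tag{3.4}$$
where $\Phi_k:=\rho\|g^k\|^2+2s_k\langle F(t^k),t^k-x^*\rangle$. Strong monotonicity and the inequality $\|w^k-x^*\|^2\le2\|g^k\|^2+2\|t^k-x^*\|^2$ yield
$$\Phi_k\ge\frac\rho2\|g^k\|^2+s_k\Big[\beta\|w^k-x^*\|^2+2\langle F(x^*),t^k-x^*\rangle\Big].\tag{3.5}$$

For $R\ge1$ and $c\in(0,1/3]$, call $k$ *$(R,c)$-dissipative* if
$$\|x^k-x^*\|\le R\quad\text{and}\quad\Phi_k\ge3c\,(R^2\zeta_k+\|g^k\|^2).$$

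*Claim 1. Put $K=4+1/(c\underline\mu)$ and $\varepsilon=c/(2K)$. If $m$ exceeds a threshold independent of $R$, and all $k\in[m,N]$ are $(R,c)$-dissipative, then*
$$\varphi_{N+1}\le\varphi_m+KR^2\Big(\Gamma_m(\varepsilon)-\varepsilon\sum_{k=m}^N\zeta_k\Big).\tag{3.6}$$

Take $m$ so large that $M^2s_k^2\le c\zeta_k$ for $k\ge m$, and set
$$P_k=\big(\|w^k-x^*\|^2-\varphi_k+\tau_k^2\big)^+.$$
Since $\|d^{k+1}\|^2\le3(\tau_k^2+\|g^k\|^2+M^2R^2s_k^2)$ and $3c\le1$, (3.4) gives
$$\varphi_{k+1}-\varphi_k\le P_k-cR^2\zeta_k-c\|d^{k+1}\|^2,\quad m\le k\le N.\tag{3.7}$$
We have $P_k\le2R\tau_k+2\tau_k^2\le4R^2\tau_k$, so $p_k:=P_k/(KR^2)$ defines a profile on $[m,N]$. By (2.2) and (1.1),
$$P_k\le\mu_k(\varphi_k-\varphi_{k-1})^++\tau_k\|d^k\|+2\tau_k^2.\tag{3.8}$$

Let $m<k\le N$. If $\varphi_k>\varphi_{k-1}$, then (3.7) and (3.8) imply
$$\begin{aligned}P_k&\le\mu_k(P_{k-1}-cR^2\zeta_{k-1})-c\underline\mu\|d^k\|^2+\tau_k\|d^k\|+2\tau_k^2\\&\le\mu_k(P_{k-1}-cR^2\zeta_{k-1})+K\tau_k^2.\end{aligned}$$
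Dividing by $KR^2$ shows that $k$ is not a jump. At a jump we therefore have $\varphi_k\le\varphi_{k-1}$ and $\tau_k^2<p_k$, and (3.8) gives
$$p_k\le\frac{\tau_k\|d^k\|}{KR^2}+\frac{p_k}2.$$
Thus $\xi_k\le\|d^k\|/R$ for all $k\in(m,N]$. Summing (3.7), we obtain
$$\varphi_{N+1}-\varphi_m\le KR^2\sum_{k=m}^N(p_k-2\varepsilon\zeta_k-2\varepsilon\xi_k^2),$$
which implies (3.6).

*Claim 2. The sequence $\{x^k\}$ is bounded.*

There is $R_0\ge6$ such that, for $R\ge R_0$ and $R/2\le\|x^k-x^*\|\le R$, the bracket in (3.5) is at least
$$\beta R^2/9-4R\|F(x^*)\|\ge\beta R^2/10.$$
Such an index is $(R,c)$-dissipative with $c=\min\{\rho/6,\bar a\beta/30\}$, which does not depend on $R$.

For this $c$, choose $k_1$ beyond the threshold of Claim 1 so that $K\Gamma_{k_1}(\varepsilon)\le1/4$ and $\tau_k+Ms_k\le1/4$ for $k\ge k_1$. Then choose $R\ge R_0$ with $\|x^{k_1}-x^*\|<R/2$.

Suppose that there is a first index $N+1>k_1$ with $\|x^{N+1}-x^*\|>R$. Let $m-1$ be the last index in $[k_1,N]$ at which the distance to $x^*$ is less than $R/2$. By (3.3), $\|x^m-x^*\|\le3R/4$. Hence $m\le N$, and all indices in $[m,N]$ are dissipative. Now (3.6) gives $R^2<9R^2/16+R^2/4$, which is false.

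From now on, $R\ge1$ is a fixed bound for all $\|x^k-x^*\|$.

*Claim 3. For each $\delta>0$ there is $c\in(0,1/3]$ such that all large $k$ with $\|x^k-x^*\|\ge\delta$ are $(R,c)$-dissipative.*

Otherwise there are $k_j\to\infty$ with $\|x^{k_j}-x^*\|\ge\delta$ and
$$\Phi_{k_j}<\frac1j\left(R^2\zeta_{k_j}+\|g^{k_j}\|^2\right).\tag{3.9}$$
The bracket in (3.5) is bounded, so $g^{k_j}\to0$. By Step 2, $\bar b\|w^k-S_i(w^k)\|\le\|g^k\|$ for every $i$. After passing to a subsequence, $w^{k_j}$ and $t^{k_j}$ have a common weak limit $z$, and $z\in\Omega$ by demiclosedness.

Since $\langle F(x^*),z-x^*\rangle\ge0$ and $\tau_k\to0$, the bracket in (3.5) is eventually at least $\beta\delta^2/2$ along this subsequence. This contradicts (3.9).

We finish with a last-exit argument in the spirit of [9]. Fix $\delta>0$ and take $c$ from Claim 3. If $\|x^k-x^*\|\ge\delta$ held for all large $k$, then (3.6) and $\sum_k\zeta_k=\infty$ would give $\varphi_k\to-\infty$. So $\|x^k-x^*\|<\delta$ infinitely often.

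For large $N$, let $m-1\le N$ be the last such index. Then $m\to\infty$ as $N\to\infty$, and $\varphi_m\le\delta^2+o(1)$ by (3.3). Either $m=N+1$ or Claim 1 applies to $[m,N]$. In both cases,
$$\varphi_{N+1}\le\delta^2+o(1)+KR^2\Gamma_m(\varepsilon).$$
Thus $\limsup_k\varphi_k\le\delta^2$ for every $\delta>0$, and $x^k\to x^*$. $\square$

*Proof of (ii).* We first construct a trajectory, and then a mapping that generates it. Choose in $\ell^2$ a unit vector $e$, two-dimensional subspaces $\Pi_1,\Pi_2,\dots$ and unit vectors $f_0,f_1,\dots$, all mutually orthogonal.

*Part 1: the profiles.* There are $\varepsilon\in(0,1]$ and $c\in(0,1/2]$ such that profiles with gain at least $c$ start arbitrarily late. Put
$$\eta_k=\sup_{i\ge k}\max\{\zeta_i,\tau_i,\tau_i/\mu_i\},$$
so that $\eta_k\downarrow0$. Choose $N_0\ge1$ with $100\eta_{N_0}\le c/32$.

Successively choose profiles on intervals $[m_j,N_j]$, with $m_j\ge N_{j-1}+2$, that have gain at least $c$ while their restrictions to proper subintervals do not. Set $a_j=100\eta_{N_{j-1}}$. Then $a_j\le c/32$ and $a_j\downarrow0$.

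Fix $j$ and drop it from the notation. Let $G_k$ be the gain of the restriction to $[m,k]$. For $k<N$, minimality gives $G_k<c$ and
$$c\le G_N\le G_k+G_\varepsilon(p|_{[k+1,N]})<G_k+c.$$
Also $G_N\le c+\tau_N$. Hence $0<G_k\le1$ on $[m,N]$. Define
$$r_k=a+\frac{G_k-p_k+\varepsilon\zeta_k}8,\qquad\theta_k=\frac{\tau_k^2}{4(1+\mu_k)},\qquad R_k=\sqrt{r_k^2-\theta_k}.$$
Since $\zeta_k,\tau_k,\tau_k/\mu_k\le a/100$, we have
$$r_m=a,\qquad a/2\le r_k\le1,\qquad 0.9r_k\le r_k-\tau_k/2\le R_k\le r_k,\qquad R_N\ge c/8.$$
Moreover,
$$r_{k+1}=r_k+\frac{p_k-\varepsilon\zeta_k-\varepsilon\xi_{k+1}^2}8,\quad m\le k<N.\tag{3.10}$$

*Part 2: the trajectory.* For $m<k\le N$, put
$$D_k=\max\Big\{\frac{\tau_k}{\mu_k},\ R_k-R_{k-1},\ \sqrt{(R_{k-1}^2-R_k^2)^+}+\xi_kR_k\Big\}.$$
Then $|R_k-R_{k-1}|\le D_k\le R_k+R_{k-1}$. We can therefore choose $x^m,\dots,x^N\in\Pi_j$ with $\|x^k\|=R_k$, and with $\|x^k-x^{k-1}\|=D_k$ for $k>m$.

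Complete the sequence by setting $x^k=2a_1e$ for $0\le k<m_1$, and $x^k=2a_je$ for $N_{j-1}<k<m_j$, $j\ge2$. The planes are orthogonal and $a_j\to0$, so
$$x^k\rightharpoonup0,\qquad\|x^{N_j}\|\ge c/8\quad(j\ge1).\tag{3.11}$$

Let $F(x)=\kappa(x-e)$, with $\kappa>0$ so small that
$$0<\sigma_k:=\frac{\kappa\lambda_k\zeta_k}{1-\kappa\lambda_k\zeta_k}\le\min\Big\{a_1,\frac{\varepsilon\zeta_k}{64}\Big\},\quad\forall k\ge1.$$
Define $w^k$ by Step 1 and put $t^k=x^{k+1}+\sigma_k(x^{k+1}-e)$. Then Step 3 holds. We shall find $\rho\in(0,1/4]$ such that
$$\|w^k\|^2-\|t^k\|^2>\rho\|w^k-t^k\|^2,\quad\forall k\ge1.\tag{3.12}$$

*Part 3: the effect of inertia.* We show that
$$\|w^k\|^2\ge(r_k+p_k/8)^2+\tau_k^2/4,\quad m\le k\le N.\tag{3.13}$$
This is immediate if $\tau_k=0$, so assume $\tau_k>0$. Put $D_m=\|d^m\|\in[2a,3a]$. Since $D_k\ge\tau_k/\mu_k$, we have $\|w^k-x^k\|=\tau_k$, and
$$\|w^k\|^2=R_k^2+X_k+\tau_k^2,\qquad X_k:=\frac{\tau_k}{D_k}\left(R_k^2-\|x^{k-1}\|^2+D_k^2\right)\ge0.$$
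Because $(1+\mu_k)\theta_k=\tau_k^2/4$, $r_k\le1$ and $p_k\le\tau_k$, it suffices to prove
$$X_k\ge r_k(p_k-\tau_k^2)/4-\mu_k\theta_k.\tag{3.14}$$

In each of the following three situations, even $X_k\ge r_kp_k/4$ holds.

- If $k=m$, then $x^{m-1}\perp x^m$, so $X_m=2\tau_mR_m^2/D_m\ge a\tau_m/2$.
- If $k$ is a jump, put $y=\sqrt{(R_{k-1}^2-R_k^2)^+}$. Then $X_k\ge\tau_k(D_k^2-y^2)/D_k\ge\tau_k(D_k-y)\ge p_kR_k$.
- If $k>m$ and $D_k=R_k-R_{k-1}$, then $X_k=2\tau_kR_k$.

Otherwise $k>m$ is not a jump, and either $D_k=\tau_k/\mu_k$ or $D_k^2=R_{k-1}^2-R_k^2$. In both cases,
$$X_k=\mu_k(R_k^2-R_{k-1}^2+D_k^2).$$
Let $q=\min\{(p_{k-1}-\varepsilon\zeta_{k-1})^+,\tau_k/\mu_k\}$, so that $p_k-\tau_k^2\le\mu_kq$. If $q=0$, then (3.14) follows from $X_k\ge0$. If $q>0$, then $R_{k-1}\le r_k-q/8$ by (3.10), and $D_k\ge q$. Hence $X_k\ge\mu_k(r_kq/4-\theta_k)$, which gives (3.14).

*Part 4: proof of (3.12).* Every $k\ge1$ falls under one of three cases.

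*Case 1: $m_j\le k<N_j$.* Put
$$\tilde r=r_k+p_k/8,\qquad h=\tilde r-r_{k+1}=\varepsilon(\zeta_k+\xi_{k+1}^2)/8>0.$$
Then $\sigma_k\le h/8$, $\sigma_k\le r_{k+1}\le\min\{1,\tilde r\}$, and $h\tilde r\le\tilde r^2-r_{k+1}^2\le2h\tilde r$. Since $x^{k+1}\perp e$,
$$\|t^k\|^2=(1+\sigma_k)^2R_{k+1}^2+\sigma_k^2\le R_{k+1}^2+4\sigma_k\tilde r\le r_{k+1}^2-\theta_{k+1}+h\tilde r/2.$$
Together with (3.13), this gives
$$\|w^k\|^2-\|t^k\|^2\ge Q:=\tau_k^2/4+\theta_{k+1}+h\tilde r/2>0.$$

On the other hand, $\|w^k-t^k\|\le\tau_k+D_{k+1}+2\sigma_k$, where $\tau_k^2\le4Q$ and $\sigma_k^2\le Q$. The terms defining $D_{k+1}$ satisfy
$$\frac{\tau_{k+1}^2}{\mu_{k+1}^2}\le\frac{4(1+\underline\mu)}{\underline\mu^2}Q,\qquad R_{k+1}-R_k\le\tau_k,$$
$$R_k^2-R_{k+1}^2\le2h\tilde r+\theta_{k+1}\le4Q,\qquad\xi_{k+1}^2R_{k+1}^2\le\frac{16}\varepsilon Q.$$
Thus $\|w^k-t^k\|^2\le CQ$, with $C$ depending only on $\varepsilon$ and $\underline\mu$. Any $\rho<1/C$ works.

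*Case 2: $k=m_j-1$ or $k=N_j$, with $j\ge1$.* Here $\|x^{k+1}\|\le\|x^k\|/2$ and $\tau_k,\sigma_k\le\|x^k\|/100$. Therefore
$$0.99\|x^k\|\le\|w^k\|\le1.01\|x^k\|,\qquad\|t^k\|\le0.52\|x^k\|,$$
and (3.12) holds for $\rho\le1/4$.

*Case 3: $x^k=x^{k+1}=2a_je$.* The point $x^{k-1}$ either equals $x^k$ or is orthogonal to it. So $v=w^k-x^k$ satisfies $\langle v,x^k\rangle\ge0$. Also $t^k=(2a_j-\sigma)e$, where $\sigma=\sigma_k(1-2a_j)\in(0,a_j]$. Hence
$$\|w^k\|^2-\|t^k\|^2\ge\|v\|^2+3\sigma^2>\tfrac14\|v+\sigma e\|^2=\tfrac14\|w^k-t^k\|^2.$$

This proves (3.12). Decreasing $\rho$, we may also assume $(1+\rho)\gamma\le1$.

*Part 5: the mapping.* Each inequality (3.12) is strict, and both of its sides depend continuously on $x^{k-1},x^k,x^{k+1}$. Each point occurs in at most three of these inequalities. We may therefore replace $x^k$ by $x^k+\omega_kf_k$, with sufficiently small $\omega_k\in(0,1/(k+1))$, and recompute $w^k$ and $t^k$ without losing (3.11) or (3.12).

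Now $\langle w^k,f_k\rangle>0$, $\langle w^k,f_l\rangle=0$ for $l>k$, and $\langle t^k,f_{k+1}\rangle>0$. So the points $w^k$ are nonzero and distinct, and $t^k\ne w^k$. Since $w^k\rightharpoonup0$, they have no strong accumulation point except possibly $0$.

Put $z^k=w^k-(1+\rho)(w^k-t^k)$. Then $z^k\ne w^k$, and (3.12) gives
$$\|z^k\|^2=\|w^k\|^2-(1+\rho)\big(\|w^k\|^2-\|t^k\|^2-\rho\|w^k-t^k\|^2\big)\le\|w^k\|^2.$$
Choose disjoint closed balls $B_k$ with centers $w^k$ and radii $0<\delta_k\le\min\{1/k,\|w^k\|/2\}$. Define
$$T(x)=\begin{cases}(1-\|x-w^k\|/\delta_k)\,z^k,&x\in B_k,\\0,&x\notin\bigcup_kB_k.\end{cases}$$
For $x\in B_k$,
$$\|T(x)\|\le\|w^k\|-2\|x-w^k\|\le\|x\|-\|x-w^k\|.$$
Thus $\|T(x)\|\le\|x\|$ everywhere, $\|x-T(x)\|\ge\|x-w^k\|$ on $B_k$, and $Fix(T)=\{0\}$. The first bound gives continuity at $0$. Elsewhere $T$ is continuous because the balls form a locally finite family away from $0$.

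To check demiclosedness, let $y^l\rightharpoonup y$ and $y^l-T(y^l)\to0$. No ball $B_k$ contains infinitely many $y^l$, since these would converge to $w^k$ and force $z^k=w^k$. If infinitely many $y^l$ lie outside all the balls, they converge to $0$. Otherwise, eventually $y^l\in B_{k_l}$ with $k_l\to\infty$, and $y^l\rightharpoonup0$. In both cases $y=0$.

Finally, set
$$S_1=Id+\frac{T-Id}{(1+\rho)\gamma}.$$
This mapping is continuous and demiclosed at zero, and $Fix(S_1)=\{0\}$. By (2.1), it is $\beta_1$-demicontractive with $\beta_1=1-(1+\rho)\gamma\in[0,1-\gamma)$. Moreover, $(1-\gamma)w^k+\gamma S_1(w^k)=t^k$. Hence Algorithm 3.1 generates $\{x^k\}$, which does not converge strongly by (3.11). $\square$

We next make Condition 3.4 explicit. For a nonnegative sequence $\{c_k\}$, write $c_k\prec\zeta_k$ if
$$\limsup_{m\to\infty}\ \sup_{N\ge m}\sum_{k=m}^N(c_k-\varepsilon\zeta_k)\le0,\quad\forall\varepsilon>0.$$
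This holds, for example, if $c_k$ is the sum of an $o(\zeta_k)$ sequence and a summable one.

**Corollary 3.6.** *Let the parameters satisfy (3.1).*

(a) *The relation $\tau_k\prec\zeta_k$ implies Condition 3.4, and Condition 3.4 implies $\tau_k^2\prec\zeta_k$.*

(b) *Put $\hat\mu_k=\mu_k$ if $\tau_k>0$, and $\hat\mu_k=0$ otherwise. Suppose that*
$$W:=\sup_j\sum_{k\ge j}\ \prod_{i=j+1}^k\hat\mu_i<\infty.$$
*Then Condition 3.4 is equivalent to $\tau_k^2\prec\zeta_k$. This applies if $\limsup_k\mu_k<1$. It also applies if $\{\mu_k\}$ is bounded and $\tau_k$ vanishes on an infinite set of indices with bounded gaps.*

(c) *If $\sup_k(\zeta_{k+1}^{-1/2}-\zeta_k^{-1/2})<\infty$, then (1.2) implies Condition 3.4. For such $\{\zeta_k\}$ and $\mu_k\le1$, it therefore suffices that $\tau_k=o(\sqrt{\zeta_k})$.*

*Proof.* (a) Every profile satisfies $G_\varepsilon(p)\le\sum_k(\tau_k-\varepsilon\zeta_k)$. For the second implication, $p_k=\tau_k^2$ is a profile without jumps on every sufficiently late interval.

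(b) Every profile on $[m,N]$ satisfies $p_k\le\hat\mu_kp_{k-1}+\tau_k^2+\xi_k\tau_k$ for $k>m$. Iterating and summing gives
$$\sum_{k=m}^Np_k\le W\tau_m+W\sum_{k=m}^N(\tau_k^2+\xi_k\tau_k).$$
By Young's inequality,
$$G_\varepsilon(p)\le W\tau_m+\sum_{k=m}^N\Big[\Big(W+\frac{W^2}{4\varepsilon}\Big)\tau_k^2-\varepsilon\zeta_k\Big].$$
So $\tau_k^2\prec\zeta_k$ implies Condition 3.4. The converse is in (a).

(c) Let $D>0$ bound the increments of $\zeta_k^{-1/2}$ from above, and fix $\varepsilon>0$. Take $m$ so large that, for $k\ge m$,
$$\tau_k^2+(1-1/\mu_k)^+\tau_k\le\frac{\varepsilon\zeta_k}2,\qquad D\tau_k\le\frac{\varepsilon\sqrt{\zeta_k}}4,\qquad3\tau_k^2\le\varepsilon^2\zeta_k.$$
For a profile on $[m,N]$, put $q_k=(p_k-\varepsilon\zeta_k)^+$ and $E_k=q_k^2/\zeta_k$. If $k>m$ is not a jump, then
$$p_k\le\min\{\tau_k,\mu_kq_{k-1}\}+\tau_k^2\le q_{k-1}+(1-1/\mu_k)^+\tau_k+\tau_k^2\le q_{k-1}+\frac{\varepsilon\zeta_k}2.$$
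If in addition $q_k>0$, then $q_k+\varepsilon\zeta_k/2\le\min\{q_{k-1},\tau_k\}$. Consequently,
$$\sqrt{E_{k-1}}\ge(\zeta_k^{-1/2}-D)\Big(q_k+\frac{\varepsilon\zeta_k}2\Big)\ge\sqrt{E_k}+\frac{\varepsilon\sqrt{\zeta_k}}4.$$
Squaring gives $q_k\le2(E_{k-1}-E_k)/\varepsilon$. This also holds when $q_k=0$.

Split $[m,N]$ into intervals by starting a new one at each jump. On an interval $J$ with first index $j$,
$$\sum_{k\in J}q_k\le q_j+\frac{2E_j}\varepsilon\le\frac{3p_j^2}{\varepsilon\zeta_j},$$
because $q_j>0$ forces $p_j>\varepsilon\zeta_j$. If $j$ is a jump, the right side is at most $\varepsilon\xi_j^2$. It follows that $G_\varepsilon(p)\le3\tau_m^2/(\varepsilon\zeta_m)$, which tends to zero. $\square$

Theorem 3.4 of [2] is a special case. Its parameters satisfy $\tau_k\le\zeta_k^2$, so Corollary 3.6(a) applies. If its $\mu_k$ are not bounded away from zero, use Theorem 3.5(i) with $\max\{\mu_k,1\}$ in (1.1).

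**Corollary 3.7.** *Let $\zeta_k=(k+1)^{-a}$ and $\tau_k=(k+1)^{-b}$, with $0<a\le1$ and $b>0$.*

(a) *If $0<\underline\mu\le\mu_k\le1$, then Condition 3.4 holds if and only if $b>a/2$.*

(b) *If $\mu_k=1+c(k+1)^{-\nu}$, with $c>0$ and $\nu\ge0$, then Condition 3.4 holds if and only if $b>\max\{a/2,\,a-\nu\}$.*

*Proof.* Sufficiency follows from Corollary 3.6(c), and the necessity of $b>a/2$ from Corollary 3.6(a).

In (b), suppose that $b\le a-\nu$, and put $\varepsilon=2^{-\nu}c/(1+c)<1$. For $k\ge2$ we have $\zeta_{k-1}\le k^{-\nu}\tau_{k-1}$ and $\varepsilon k^{-\nu}\le1-1/\mu_k$. Hence
$$\mu_k(\tau_{k-1}-\varepsilon\zeta_{k-1})\ge\tau_{k-1}\ge\tau_k,$$
so the profile $p_k=\tau_k$ has no jumps. Its gain on $[m,N]$ is at least $(1-\varepsilon)\sum_{k=m}^N\zeta_k$. Thus $\Gamma_m(\varepsilon)=\infty$ for all $m$. $\square$

## 4. Examples and an application

The first example shows that $\mu_k=1$ behaves differently from every smaller constant. It also shows that the hypothesis on $\{\zeta_k\}$ in Corollary 3.6(c) cannot be replaced by monotonicity.

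**Example 4.1.** Choose integers $1\le l_1<l_1'<l_2<l_2'<\cdots$ with $\sum_{l=l_j}^{l_j'}1/l\ge2j$. We build the parameters in consecutive blocks. In block $j$, let $(\zeta_k,\tau_k)$ first run through
$$\Big(\frac1{jl(l+1)},\frac1{jl}\Big),\quad l=l_j,\dots,l_j'.$$
Then repeat the last pair until the $\zeta_k$ of the block sum to at least one.

Both sequences are nonincreasing and tend to zero, and $\sum_k\zeta_k=\infty$. In block $j$ we have $\tau_k^2/\zeta_k\le2/j$. By Corollary 3.6(b), Condition 3.4 holds for every constant $\mu_k\in(0,1)$.

Now take $\mu_k=1$ and $\varepsilon=1$. Within the first part of each block, $\tau_k=\tau_{k-1}-\zeta_{k-1}$. The profile $p_k=\tau_k$ has no jumps there, and its gain is at least $2-1=1$. So Condition 3.4 fails.

The second example shows that, for $\mu_k=1$, the square-root scale is sharp even for a linear problem in the plane without constraints.

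**Example 4.2.** Identify $\mathbb R^2$ with $\mathbb C$, and let $S_1=Id$ and $F(x)=(1-\mathrm i)x$. Then $x^*=0$. For small $\omega>0$ and $\alpha\in[0,1]$, put $w=1+\alpha(1-e^{-\mathrm i\omega})$. Let $s$ be the smaller root of $|1-s+\mathrm is|\,|w|=1$. Uniformly in $\alpha$,
$$s=\tfrac12\alpha(1+\alpha)\omega^2+O(\omega^4),$$
$$\psi(\alpha):=\arg\big((1-s+\mathrm is)w\big)=\alpha\omega+\tfrac12\alpha(1+\alpha)\omega^2+O(\omega^3).$$
The function $\psi$ is continuous, with $\psi(0)=0$ and $\psi(1)>\omega$.

Let $\zeta_k=1/(k+k_0)$ with $k_0$ large. For $\omega=\sqrt{\zeta_k}$, choose $\alpha_k\in(0,1)$ with $\psi(\alpha_k)=\sqrt{\zeta_{k+1}}$, and let $s_k>0$ be the corresponding root. The expansions give $\alpha_k\to1$ and $\lambda_k:=s_k/\zeta_k\to1$.

Given any $c>0$, put $\mu_k=1$ and $\tau_k=c\alpha_k|1-e^{-\mathrm i\sqrt{\zeta_k}}|$. Then Algorithm 3.1 has the trajectory $x^0=c$, $x^k=e^{\mathrm i\sqrt{\zeta_k}}x^{k-1}$. Thus $\tau_k/\sqrt{\zeta_k}\to c$, while $|x^k-x^*|=c$ for all $k$.

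**Image recovery.** Consider the minimization of $f_1+f_2$ on $\mathbb H$, and assume that a minimizer exists. Here $f_1$ is convex with an $L_1$-Lipschitz gradient, $L_1>0$, and $f_2$ is proper, convex and lower semicontinuous. This covers the Lasso model used in [2].

The forward-backward operator $T=prox_{f_2/L_1}\circ(Id-\nabla f_1/L_1)$ is $2/3$-averaged, and its fixed points are the minimizers [3]. Hence $S_1=(3T-Id)/2$ is nonexpansive, so it is $0$-demicontractive and demiclosed at zero [3]. Take $F=Id$, $\gamma_{k,1}=2/3$, $\lambda_k=1$, $\zeta_k=1/(k+1)$, and the FISTA-type coefficients $\mu_k=k/(k+3)$. Algorithm 3.1 becomes
$$x^{k+1}=\frac k{k+1}\,T\big(x^k+\alpha_k(x^k-x^{k-1})\big).$$

By Theorem 3.5 and Corollary 3.7(a), it converges strongly to the minimizer of least norm for $\tau_k=(k+1)^{-b}$ with any $b>1/2$. For $1/2<b<1$, the safeguard is eventually inactive along any run with $\|x^k-x^{k-1}\|=O(1/k)$. A safeguard of size $o(\zeta_k)$ would eventually truncate every step whose length is of exact order $1/k$. No rate of convergence is claimed here.

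## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

[2] P. N. Anh, A. Gibali and N. D. Truong, *Parallel inertial proximal algorithm with applications to image recovery problems*, J. Nonlinear Convex Anal. **25** (2024), 2913–2931.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2** (2009), 183–202.

[5] D. Cortild and J. Peypouquet, *Krasnoselskii–Mann iterations: inertia, perturbations and approximation*, preprint, Optimization Online, 2024.

[6] A. Gibali, S. Reich and R. Zalas, *Outer approximation methods for solving variational inequalities in Hilbert space*, Optimization **66** (2017), 417–437.

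[7] P. Jailoka, S. Suantai and A. Hanjing, *A fast viscosity forward-backward algorithm for convex minimization problems with an application in image recovery*, Carpathian J. Math. **37** (2021), 449–461.

[8] S. C. László, *A proximal-gradient inertial algorithm with Tikhonov regularization: strong convergence to the minimal norm solution*, arXiv:2407.10350.

[9] P. E. Maingé, *A hybrid extragradient-viscosity method for monotone operators and fixed point problems*, SIAM J. Control Optim. **47** (2008), 1499–1515.

[10] P. E. Maingé, *Regularized and inertial algorithms for common fixed points of nonlinear operators*, J. Math. Anal. Appl. **344** (2008), 876–887.

[11] J. J. Maulén, I. Fierro and J. Peypouquet, *Inertial Krasnoselskii–Mann iterations*, arXiv:2210.03791.

[12] B. Tan, L. Liu and X. Qin, *Strong convergence of inertial extragradient algorithms for solving variational inequalities and fixed point problems*, arXiv:2007.02746.

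[13] B. Tan, Z. Zhou and S. Li, *Strong convergence of modified inertial Mann algorithms for nonexpansive mappings*, arXiv:2001.07346.

[14] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.

[15] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Stud. Comput. Math. **8** (2001), 473–504.
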